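\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\tmin}{t_{\min}}
\newcommand{\uidim}{\mathrm{UIDim}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\tail}{\overline{\Phi}}

\title{Optimal Concentration Inequalities for Random Sets\\ of Bounded UI Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subjects of a population turn red independently with probability $p$. An adversary looks at the colors and picks a set $T$ from a family of UI dimension at most $d$. Segal-Halevi and Hassidim proved that, with high probability, the number of reds in $T$ is within $d\sqrt{|T|\ln|T|}$ of $p|T|$. We determine the worst-case tail of this imbalance. Let $I(T)$ be $|T|$ times the Kullback--Leibler divergence of the red fraction of $T$ from $p$. The probability that $t\le|T|<2t$ and $I(T)\ge x$ is at most $C^d x^{d-1/2}e^{-x}$, for all $p,t,d$ and $x\ge1$, where $C$ is an absolute constant. For every $d$ and $x$, and all large $t$, we prove a lower bound of the same form. This determines the optimal confidence bound on $I(T)$ in such a range of sizes up to an additive $O(d)$. It also yields an exact integral test, in which the critical boundary is $\ln\ln|T|+(d+\frac12)\ln\ln\ln|T|$.
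\end{abstract}

\section{Introduction}
A random sample represents any fixed part of a population well. It may represent less well a part that is chosen after the sample has been seen. We ask exactly how much accuracy such a choice can cost.

We use the model of Segal-Halevi and Hassidim \cite{SH}. Every subject of a finite or infinite population $O$ is independently red with probability $p\in(0,1)$, and is otherwise uncolored. For a finite set $h\subseteq O$, let $h^R$ be its red part. The \emph{imbalance} of $h$ is $\bigl||h^R|-p|h|\bigr|$. A set $T$ is picked from a fixed family $H$, with full knowledge of the colors.

Pricing, which is the motivation in \cite{SH}, gives an example. A seller sets the prices of $d$ items by surveying the red buyers, and $T$ consists of the buyers who value some item above its price. The possible values of $T$ then form a family of \emph{UI dimension} at most $d$ (the definition is in Section \ref{sec:ui}). For every such family, the Random-set Sampling Lemma of \cite{SH} states that, except with probability $4/\tmin$,
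\begin{equation}\label{eq:old}
|T|\ge\tmin\quad\Longrightarrow\quad \bigl||T^R|-p|T|\bigr|<d\sqrt{|T|\ln|T|}.
\end{equation}

To get bounds that are sharp for every $p$, we measure the imbalance of a nonempty set by its \emph{surprise}:
\[
I(h):=|h|\cdot\kl\!\left(\frac{|h^R|}{|h|}\right),\qquad
\kl(q):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.
\]
The standard Pinsker and Bernstein lower bounds on $\kl$ translate it back:
\begin{equation}\label{eq:back}
\bigl||h^R|-p|h|\bigr|\le\min\left\{\sqrt{\tfrac12|h|I(h)},\ \sqrt{2p(1-p)|h|I(h)}+\tfrac23I(h)\right\}.
\end{equation}
We prove three results about families of UI dimension at most $d$.
\begin{itemize}
\item \textbf{The tail} (Theorems \ref{thm:main} and \ref{thm:lower}). For all $p$ and all $t,x\ge1$,
\[
\Pr\bigl[t\le|T|<2t\text{ and }I(T)\ge x\bigr]\le10^{4(d+1)}\,x^{d-1/2}e^{-x}.
\]
For large $t$ this probability can be as high as $c\min\{1,c^dx^{d-1/2}e^{-x}\}$, where $c>0$ is an absolute constant.
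\item \textbf{The confidence bound} (Corollaries \ref{cor:conf} and \ref{cor:lower}). Except with probability $\delta$,
\[
I(T)<L+(d-\tfrac12)\ln\bigl(L+d\ln(ed)\bigr)+22d,
\]
where $L=\ln(1/\delta)+2\ln(2+\log_2|T|)$. In a single range $t\le|T|<2t$ one can take $L=\ln(1/\delta)$, and the bound is then optimal up to an additive $O(d)$.
\item \textbf{The almost-sure bound} (Theorem \ref{thm:test}). A nondecreasing function $\psi\ge1$ bounds the surprise of all large sets, almost surely and in every such family, if and only if $\sum_n\psi(n)^{d-1/2}e^{-\psi(n)}/n$ converges.
\end{itemize}
In particular, at a fixed confidence level the factor $d\sqrt{\ln|T|}$ in \eqref{eq:old} becomes $O\bigl(\sqrt{d\ln(ed)+\ln\ln|T|}\bigr)$. Known packing and chaining methods can reach this order of magnitude, with an unspecified constant factor in the exponent of the tail. Our main contribution is the exact exponent together with the optimal prefactor, uniformly in all the parameters. Section \ref{sec:related} compares this with earlier work and credits the ideas used in the proofs.

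\section{Deterministic-set Sampling Lemmas}
We start with a single set, for which we need slightly more than the Chernoff bound. Call $h$ \emph{red-heavy} if $|h^R|\ge p|h|$. For $z>0$, let $\beta_n(z)$ be the probability that a fixed set of size $n$ is red-heavy and has surprise at least $z$.

For $y>0$, let $q(y)$ be the largest $q\in(p,1]$ with $\kl(q)\le y$. For $q\in(p,1]$, put
\[
\chi(q):=\frac{(q-p)^2}{q(1-p)}.
\]
We use two properties of these functions:
\begin{equation}\label{eq:chi}
\chi(q(y))\le2y,\qquad\qquad \chi(q(y'))\le16\,\chi(q(y))\quad\text{if }y\le y'\le4y.
\end{equation}
The first holds because $\kl''(s)=\frac1{s(1-s)}\ge\frac1{q(1-p)}$ for $p<s<q$. For the second, the convexity of $\kl$ gives $q(y)-p\ge(q(y')-p)/4$, and clearly $q(y)\le q(y')$.

\begin{lemma}[Single-set Lemma]\label{lem:single}
Let $n_0=z/\ln(1/p)$. Then $\beta_n(z)\le e^{-z}$ for all $n$, and $\beta_n(z)=0$ for $n<n_0$. For $n>n_0$,
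\[
\beta_n(z)\le\frac{3e^{-z}}{\sqrt{n\,\chi(q(z/n))}}\left(\frac n{n-n_0}\right)^{2/3}.
\]
\end{lemma}
\begin{proof}
The first claim is the Chernoff bound. The second holds because $\kl(1)=\ln(1/p)$.

Let $n>n_0$ and $q=q(z/n)$, so that $q<1$ and $n\,\kl(q)=z$. Put $\lambda=\ln\frac{q(1-p)}{p(1-q)}$ and $u=\frac{1-q}{1-p}\in(0,1)$. Let $K\sim\Bin(n,q)$ and $v=nq(1-q)$. By Fourier inversion, every value of $K$ has probability at most $\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(s/2)}ds\le v^{-1/2}$. A change of measure from $p$ to $q$ gives
\[
\beta_n(z)=e^{-z}\,\E\bigl[e^{-\lambda(K-nq)};K\ge nq\bigr]
\le\frac{e^{-z}}{(1-e^{-\lambda})\sqrt v}=\frac{e^{-z}}{\sqrt{n\chi(q)u}}.
\]
It remains to bound $u$ from below. Since $q\ln q\ge q-1$, we have $\kl(q)\ge q\ln(1/p)-(1-q)(1+\ln(1/u))$. Using $\ln(1/p)\ge1-p$ and then $\ln(1/u)\le4(u^{-1/4}-1)$,
\[
1-\frac{n_0}n=1-\frac{\kl(q)}{\ln(1/p)}\le u\bigl(2+\ln(1/u)\bigr)\le4u^{3/4}.
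\]
Hence $u^{-1/2}\le3\,(n/(n-n_0))^{2/3}$.
\end{proof}

The singularity at $n_0$ is integrable, so it disappears when we sum over sizes.

\begin{lemma}[Window Lemma]\label{lem:window}
Let $t\ge1$, $z>0$, $X=t\,\chi(q(2z/t))$ and $m=\lceil\sqrt X\rceil$. Split $[t,2t)$ into half-open windows $W_1,\dots,W_m$ of length $t/m$. Then $X\le4z$ and
\[
\sum_{i=1}^m\max_{n\in W_i\cap\mathbb Z}\beta_n(z)\le120\,e^{-z},
\]
where an empty maximum is $0$.
\end{lemma}
\begin{proof}
The bound on $X$ follows from \eqref{eq:chi}. If $m\le2$, the Chernoff bound suffices. Otherwise $m\le2\sqrt X$. By \eqref{eq:chi}, $n\,\chi(q(z/n))\ge X/16$ for all $n\in[t,2t)$.

Windows that lie below $n_0$ contribute nothing. At most two windows meet $[n_0,n_0+t/m)$, and each contributes at most $e^{-z}$. In the $i$-th of the remaining windows, $n-n_0\ge it/m$. By Lemma \ref{lem:single}, these windows contribute at most
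\[
\frac{12e^{-z}}{\sqrt X}\sum_{i=1}^m\left(\frac{2m}i\right)^{2/3}\le\frac{36\cdot2^{2/3}\,m}{\sqrt X}\,e^{-z}\le115\,e^{-z}.\qedhere
\]
\end{proof}

\section{$d$-bounded random-sets and the UI dimension}\label{sec:ui}
All our set-families consist of finite sets. We write $H\cap h'=\{h\cap h':h\in H\}$ and call its members \emph{traces}. The following notions are from \cite{SH}.

\begin{definition}
Let $d\ge1$ be an integer. A family is \textbf{$d$-bounded} if it has at most $(j+1)^{d-1}$ members of each size $j$. The \textbf{UI dimension} $\uidim(H)$ is the least $d$ for which all the families $H\cap h'$ are $d$-bounded. A \textbf{random-set} $T$ is a random member of a fixed family, its \emph{support}, and may depend on the coloring. Both notions are applied to $T$ through its support.
\end{definition}

Passing to a subfamily or to a family of traces does not increase the UI dimension. As in \cite{SH}, ``w.p.'' stands for ``with probability at least''.

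The proof of \eqref{eq:old} uses only that $T$ is $d$-bounded. Under this weaker assumption, a union bound already reduces the factor $d$ to order $\sqrt d$.

\begin{lemma}
If $T$ is $d$-bounded and $\tmin$ is a positive integer, then w.p.\ $1-2/\tmin$, $|T|\ge\tmin$ implies $I(T)<(d+1)\ln(|T|+1)$.
\end{lemma}
\begin{proof}
By the Chernoff bound, the failure probability is at most $\sum_{j\ge\tmin}(j+1)^{d-1}\cdot2(j+1)^{-d-1}\le2/\tmin$.
\end{proof}

Little more can be said about $d$-bounded random-sets in general.

\begin{example}
Let $H$ consist of pairwise disjoint sets, $(j+1)^{d-1}$ of each size $j$. Fix $0<\gamma<d$. By the moderate deviation estimate for the binomial distribution, a set of size $j$ has surprise at least $\gamma\ln j$ with probability $j^{-\gamma+o(1)}$. These events are independent, and their probabilities have an infinite sum. So almost surely, infinitely many $h\in H$ have $I(h)\ge\gamma\ln|h|$.\qed
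\end{example}

Thus the factor $\ln|T|$ cannot be removed without a stronger assumption. From now on we assume a bound on the UI dimension. This is what the Containment-Order, Union and Intersection Rules of \cite{SH} provide.

\section{The effective number of sets in a set-family}\label{sec:effective}
A family of UI dimension $d$ may have about $t^d$ sets of size about $t$. We show that, for deviations with surprise $z$, it behaves as if it had only about $z^d$ sets.

Throughout this section, $F$ is a nonempty family of subsets of a finite set $V$. We assume that $\uidim(F)\le d$ and that all sizes in $F$ lie in $[n-w,n]$, for some reals $n,w\ge0$. Put
\[
\Psi(n,w):=(1+w+\sqrt n)(1+\sqrt n)^{2d-2}.
\]
This function increases in both arguments, and
\begin{equation}\label{eq:psi}
|F|\le\Psi(n,w),\qquad\qquad\Psi(sn,sw)\le s^d\,\Psi(n,w)\quad\text{for }s\ge1.
\end{equation}

The first step finds one distribution on $F$ that has some mass near every member.

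\begin{lemma}[Soft-Cover Lemma]\label{lem:cover}
For every $a\in(0,1)$ there is a probability distribution $\pi$ on $F$ such that
\[
\sum_{g\in F}\pi(g)\,e^{-a|g\sd h|}\ge\frac1{8\Psi(an,aw)}\qquad\text{for all }h\in F.
\]
\end{lemma}
\begin{proof}
Let $S$ contain each element of $V$ independently with probability $a$. Define
\[
\kappa(g,h)=\Pr[g\cap S=h\cap S]=(1-a)^{|g\sd h|},\qquad\Gamma(\pi)=\sum_{g,h}\pi(g)\pi(h)\kappa(g,h).
\]
Let $\pi$ minimize $\Gamma$ over all probability distributions on $F$. The derivative of $\Gamma$ at $\pi$ towards the point mass at $h$ is nonnegative. Therefore $\sum_g\pi(g)\kappa(g,h)\ge\Gamma(\pi)$ for every $h$. As $\kappa(g,h)\le e^{-a|g\sd h|}$, it suffices to bound $\Gamma(\pi)$ from below.

Let $J=[a(n-w)-2\sqrt{an},\ an+2\sqrt{an}]$, and let $M$ be the $\pi$-mass of the sets $h$ with $|h\cap S|\in J$. By Chebyshev's inequality, $\E M\ge3/4$. For every $S$, the number of traces in $F\cap S$ with size in $J$ is at most
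\[
N:=(1+aw+4\sqrt{an})(1+\sqrt{an})^{2d-2}\le4\Psi(an,aw).
\]
Now $\Gamma(\pi)$ is the expected sum of the squared $\pi$-masses of the traces. By Cauchy--Schwarz, $\Gamma(\pi)\ge\E M^2/N\ge9/(16N)$.
\end{proof}

Next we count how many members of $F$ can be told apart through noise. For $\epsilon\in(0,1]$ and $h\subseteq V$, let $Q_h$ be the product distribution on $\{-1,1\}^V$ whose coordinates have mean $\epsilon$ in $h$ and mean $-\epsilon$ outside $h$.

\begin{lemma}[Likelihood-Sum Lemma]\label{lem:sum}
\[
\sum_{y\in\{-1,1\}^V}\max_{h\in F}Q_h(y)\le8\cdot160^d\,\Psi(\epsilon^2n,\epsilon^2w).
\]
\end{lemma}
\begin{proof}
The sum is at most $|F|$, so \eqref{eq:psi} settles the case $\epsilon^2\ge1/20$. Assume $\epsilon^2<1/20$. For $\theta\in\mathbb R^V$, define the probability distribution
\[
P_\theta(y)=e^{\langle\theta,y\rangle-\Lambda(\theta)},\qquad\Lambda(\theta)=\sum_{i\in V}\ln(2\cosh\theta_i).
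\]
The Hessian of $\Lambda$ is at most the identity. We have $Q_h=P_{v(h)}$, where $v(h)$ equals $\operatorname{artanh}\epsilon$ on $h$ and $-\operatorname{artanh}\epsilon$ elsewhere. Since $\epsilon<1/2$, $\|v(g)-v(h)\|^2\le5\epsilon^2|g\sd h|$.

\emph{Step 1: a random chain of approximations.}
Put $a_k=20\cdot8^k\epsilon^2$ and $M_k=8\Psi(a_kn,a_kw)$. Let $K\ge1$ be the first index with $a_K\ge1$. For $0\le k<K$, let $\pi_k$ be the distribution of Lemma \ref{lem:cover} for $a=a_k$.

Given $h\in F$, run a Markov chain $g_K=h,\ g_{K-1},\dots,g_0$ on $F$. It moves from $g_{k+1}$ to $g$ with probability proportional to $\pi_k(g)e^{-a_k|g\sd g_{k+1}|}$. By Lemma \ref{lem:cover},
\begin{equation}\label{eq:step}
\Pr[g_k=g\mid g_{k+1}]\le M_k\,\pi_k(g)\,e^{-a_k|g\sd g_{k+1}|}.
\end{equation}
Write $D_k=a_k|g_k\sd g_{k+1}|$ for $k<K$, and $D_K=0$.

\emph{Step 2: bounding $Q_h$ by a geometric mean.}
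Take weights $\omega_k=2^{-k-1}$ for $k<K$ and $\omega_K=2^{-K}$. Then $\sum_{k\ge j}\omega_k=2^{-j}$ for $0\le j\le K$. Define
\[
\Delta_j=v(g_j)-v(g_{j-1}),\qquad\theta_k=v(g_0)+\sum_{j=1}^k2^j\Delta_j.
\]
Then $\sum_k\omega_k\theta_k=v(g_0)+\sum_j\Delta_j=v(h)$. Hence
\begin{align*}
\sum_k\omega_k\Lambda(\theta_k)-\Lambda(v(h))
&\le\frac12\sum_k\omega_k\|\theta_k-v(h)\|^2\le\frac12\sum_k\omega_k\|\theta_k-\theta_0\|^2\\
&\le\frac12\Bigl(\sum_{j=1}^K2^{j/2}\|\Delta_j\|\Bigr)^2\le\frac12\sum_{j=1}^K4^j\|\Delta_j\|^2\le\sum_k\omega_kD_k.
\end{align*}
The five steps use Taylor's theorem, the fact that the mean minimizes the mean squared distance, Minkowski's inequality, Cauchy--Schwarz, and the choice of $a_k$. So for every run of the chain and every $y$,
\begin{equation}\label{eq:gm}
Q_h(y)\le\prod_{k=0}^K\bigl(e^{D_k}P_{\theta_k}(y)\bigr)^{\omega_k}.
\end{equation}

\emph{Step 3: removing the dependence on $h$.}
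The vector $\theta_k$ depends only on $g_k,\dots,g_0$. Let $\bar P_{k,g}$ be the average of $P_{\theta_k}$ over the chain started at $g_k=g$. This is a probability distribution that does not depend on $h$. Define
\[
f_k=M_k\sum_{g\in F}\pi_k(g)\bar P_{k,g}\quad(k<K),\qquad\qquad f_K=\sum_{g\in F}\bar P_{K,g}.
\]
By \eqref{eq:step} and the Markov property, $\E[e^{D_k}P_{\theta_k}(y)]\le f_k(y)$ for all $k$ and $h$. Also $\sum_yf_k(y)\le M_k$; for $k=K$ this follows from \eqref{eq:psi} and $a_K\ge1$.

Take expectations in \eqref{eq:gm}. H\"older's inequality gives $\max_hQ_h(y)\le\prod_kf_k(y)^{\omega_k}$. Now sum over $y$, and apply H\"older's inequality again and then \eqref{eq:psi}:
\[
\sum_y\max_hQ_h(y)\le\prod_kM_k^{\omega_k}\le8\Psi(\epsilon^2n,\epsilon^2w)\prod_k(20\cdot8^k)^{d\omega_k}.
\]
The last product is at most $160^d$, because $\sum_kk\omega_k=\sum_{j=1}^K2^{-j}\le1$.
\end{proof}

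We return to the coloring with probability $p$. Say that an event is \emph{$h$-increasing} if it stays true whenever an uncolored subject of $h$ is made red.

\begin{lemma}[Disjoint-Events Lemma]\label{lem:disjoint}
Let $(A_h)_{h\in F}$ be pairwise disjoint events determined by the coloring of $V$, where $A_h$ is $h$-increasing. Put $r_h(k)=\Pr[A_h\mid|h^R|=k]$. Then each $r_h$ is nondecreasing, and for every $q\in(p,1]$,
\[
\sum_{h\in F}r_h(\lfloor q|h|\rfloor)\le40\cdot640^d\,\Psi\bigl(\chi(q)n,\chi(q)w\bigr).
\]
\end{lemma}
\begin{proof}
Adding a uniformly random new element to a uniform $k$-subset of $h$ gives a uniform $(k+1)$-subset. So $r_h$ is nondecreasing.

Put $\chi=\chi(q)$, $b=\min\{p+q,\,2-p-q\}$ and $\epsilon=(q-p)/b$. Both $b$ and $\epsilon$ are in $(0,1]$. Since $b\ge q(1-p)$, we have $\epsilon^2b\le\chi$. For each $h\in F$, let $\Pr_h$ refer to the following experiment:
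\begin{itemize}
\item Draw $B\subseteq V$, including each element independently with probability $b$.
\item Draw $y\in\{-1,1\}^B$ from the distribution $Q_{h\cap B}$ on the ground set $B$. Make $i\in B$ red if and only if $y_i=1$.
\item Leave $V\setminus B$ uncolored if $p+q\le1$. Otherwise make all of it red.
\end{itemize}
In both cases the colors are independent, and a subject is red with probability $q$ inside $h$ and $p$ outside $h$.

Let $U_h$ be the event $\bigl||h\cap B|-b|h|\bigr|\le2\sqrt{bn}$. By Chebyshev's inequality, $\Pr_h[U_h]\ge3/4$. A median of $\Bin(|h|,q)$ is at least $\lfloor q|h|\rfloor$ \cite{KB}, so $\Pr_h[|h^R|\ge\lfloor q|h|\rfloor]\ge1/2$.

Condition on $|h^R|=k$ and on $|h\cap B|$. By symmetry, $h^R$ is a uniform $k$-subset of $h$. The colors outside $h$ are independent of it and have their original distribution. So the conditional probability of $A_h$ is $r_h(k)$, and therefore
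\begin{equation}\label{eq:quarter}
\Pr\nolimits_h[A_h\cap U_h]\ge\tfrac14\,r_h(\lfloor q|h|\rfloor).
\end{equation}

The distribution of $B$ does not depend on $h$. Fix $B$, and let $F_B=\{h\cap B:U_h\text{ holds}\}$. Each $y$ determines a coloring, which lies in at most one $A_h$. Hence
\[
\sum_{h\in F}\Pr\nolimits_h[A_h\cap U_h\mid B]\le\sum_y\max_{g\in F_B}Q_g(y),
\]
where both sides are $0$ if $F_B$ is empty. The sizes in $F_B$ lie in $[n'-w',n']$, where $n'=bn+2\sqrt{bn}$ and $w'=bw+4\sqrt{bn}$. We have $\sqrt{\epsilon^2n'}\le1+\sqrt{\chi n}$ and $\epsilon^2w'\le\chi w+4\sqrt{\chi n}$. So
\[
\Psi(\epsilon^2n',\epsilon^2w')\le5\cdot4^{d-1}\Psi(\chi n,\chi w).
\]
Apply Lemma \ref{lem:sum} to $F_B$, average over $B$, and use \eqref{eq:quarter}.
\end{proof}

\section{Random-set Sampling Theorem}
We can now prove the upper bound. We have not tried to optimize its constant.

\begin{theorem}[Random-set Sampling Theorem]\label{thm:main}
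If $\uidim(H)\le d$, then for all $p\in(0,1)$, $t\ge1$ and $x\ge1$,
\[
\Pr\bigl[\exists h\in H:\ t\le|h|<2t,\ I(h)\ge x\bigr]\le10^{4(d+1)}\,x^{d-1/2}e^{-x}.
\]
\end{theorem}
\begin{proof}
For $x<d$ the right side exceeds $1$, so let $x\ge d$. Let $F$ be the finite family of members of $H$ with size in $[t,2t)$, and assume it is nonempty. Exchanging the two colors replaces $p$ by $1-p$ and preserves the surprise. So we consider only red-heavy sets, and double the bound at the end.

Let $k(n)$ be the least integer $k\in[pn,n]$ with $n\,\kl(k/n)\ge x$, or $n+1$ if there is none. Define the \emph{winner} as the set $h\in F$ with the largest score $|h^R|-k(|h|)$, breaking ties by a fixed order. Let $A_h$ be the event that $h$ wins. Making one more subject of $h$ red raises the score of $h$ by $1$ and every other score by at most $1$. So $A_h$ is $h$-increasing.

If some member of $F$ is red-heavy with surprise at least $x$, then its score is nonnegative, and the same holds for the winner. Hence it suffices to bound, for $z=x,2x,4x,\dots$, the probability of
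\[
E_z:=\{\text{the winner is red-heavy and its surprise is in }[z,2z)\}.
\]
Fix such a $z$. Let $q=q(2z/t)$, and take $X$, $m$ and the windows $W_i$ from Lemma \ref{lem:window}. On $E_z$ the winner $h$ has $|h^R|\le\lfloor q|h|\rfloor$. We condition on $|h^R|$ and use the monotonicity of $r_h$ to get
\[
\Pr[E_z]=\sum_{h\in F}\Pr[E_z\cap A_h]\le\sum_{h\in F}\beta_{|h|}(z)\,r_h(\lfloor q|h|\rfloor).
\]
Apply Lemma \ref{lem:disjoint} to the sets whose sizes lie in one window. Here $\chi(q)n\le2X\le8z$ and $\chi(q)w=X/m\le2\sqrt z$. So
\[
\sum_{h:\,|h|\in W_i}r_h(\lfloor q|h|\rfloor)\le40\cdot640^d\cdot6\sqrt z\,(15z)^{d-1}=16\cdot9600^d\,z^{d-1/2}.
\]
By Lemma \ref{lem:window}, $\Pr[E_z]\le1920\cdot9600^dz^{d-1/2}e^{-z}$.

Since $x\ge d$, the bound for $z=2^jx$ is at most $(2^je^{1-2^j})^d\le2^je^{1-2^j}$ times the bound for $z=x$. These factors sum to less than $2$. After doubling for the two colors, the total is at most $7680\cdot9600^dx^{d-1/2}e^{-x}$.
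\end{proof}

To state the result in the form of \eqref{eq:old}, define for $L\ge0$
\[
\xi_d(L):=L+(d-\tfrac12)\ln\bigl(L+d\ln(ed)\bigr).
\]
Writing $A=L+d\ln(ed)\ge d$, we have
\begin{equation}\label{eq:xi}
(A-d)/2\le\xi_d(L)\le3A.
\end{equation}
Indeed, $\xi_d(L)\ge L+\frac d2\ln d$, and $d\ln A=d\ln d+d\ln(A/d)\le2A$.

\begin{corollary}\label{cor:conf}
Let $\uidim(T)\le d$, $\delta\in(0,1)$ and $t,\tmin\ge1$. Each of the following statements holds w.p.\ $1-\delta$:
\begin{align*}
&\text{If }t\le|T|<2t:&I(T)&<\xi_d\bigl(\ln\tfrac1\delta\bigr)+22d.\\
&\text{If }|T|\ge\tmin:&I(T)&<\xi_d\Bigl(\ln\tfrac1\delta+2\ln\bigl(2+\log_2\tfrac{|T|}{\tmin}\bigr)\Bigr)+22d.
\end{align*}
\end{corollary}
\begin{proof}
Let $L=\ln(1/\delta)$ and $x=\xi_d(L)+22d$. By \eqref{eq:xi}, $x\le25A$. So the bound of Theorem \ref{thm:main} is at most $(10^8\cdot25\cdot e^{-22})^d\,\delta\le\delta$. For the second statement, apply the first with $t=2^k\tmin$ and failure probability $\delta/(k+2)^2$, for every $k\ge0$.
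\end{proof}

\begin{example}
Fix $d$ and take $\delta=4/\tmin$, as in \eqref{eq:old}. By \eqref{eq:back}, the imbalance is at most $(1+o(1))\sqrt{\frac12|T|\ln|T|}$ as $|T|\to\infty$. So even at this confidence level, the leading term does not depend on $d$.\qed
\end{example}

\section{Random-sets with a large imbalance}\label{sec:lower}
Two constructions show that Theorem \ref{thm:main} is tight, one for large $x$ and one for small $x$. We analyze both in a Gaussian limit.

Let $\mathcal G$ be a finite indexed family of nonempty finite sets, whose elements we call \emph{atoms}. A \emph{blow-up} of $\mathcal G$ replaces the atoms by disjoint blocks of subjects, all of the same size. Give each atom $a$ an independent standard Gaussian variable $\gamma_a$. Define
\[
G_g=\frac1{\sqrt{|g|}}\sum_{a\in g}\gamma_a,\qquad Y=\#\{g\in\mathcal G:G_g>\sqrt{2x}\},\qquad\alpha=\tail(\sqrt{2x}),
\]
where $\tail$ is the standard Gaussian tail. For $u\ge0$, the function $e^{u^2/2}\tail(u)$ is decreasing and is within absolute constant factors of $1/(1+u)$. So $\alpha$ has the order of $x^{-1/2}e^{-x}$ for $x\ge1$. The correlation of $G_g$ and $G_{g'}$ is $\rho=|g\cap g'|/\sqrt{|g||g'|}$. Considering their sum gives
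\begin{equation}\label{eq:pair}
\Pr\bigl[G_g>\sqrt{2x},\ G_{g'}>\sqrt{2x}\bigr]\le\tail\Bigl(\sqrt{\tfrac{4x}{1+\rho}}\Bigr)\le\alpha\exp\Bigl(-x\,\frac{1-\rho}{1+\rho}\Bigr).
\end{equation}

By the Union Rule of \cite{SH}, the unions of prefixes of $d$ sequences have UI dimension at most $d$. The next rule says that each sequence may be chosen from about $d/50$ candidates at no cost in dimension.

\begin{lemma}[Choice Rule]\label{lem:choice}
Let $1\le m\le\max\{1,(d-1)/50\}$. Take $dm$ disjoint sequences of subjects, arranged in $d$ groups of $m$. Let $H$ consist of all unions of $d$ finite prefixes, one from each group. Then $\uidim(H)\le d$.
\end{lemma}
\begin{proof}
Intersecting with a set $h'$ only deletes entries from the sequences. A trace of size $j\ge1$ is determined by its size in each group, together with the sequence used in each group where this size is positive. With $D=d-1$, the number of such traces is at most $N=\binom{j+D}Dm^{\min\{j,d\}}$.

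If $m=1$, then $N\le(j+1)^D$. Otherwise $D\ge100$ and $m\le D/50$, and there are two cases:
\begin{itemize}
\item If $j\ge D$, then $N\le(2ej/D)^D(2m)^D\le j^D$.
\item If $j<D$, then $N\le(2eDm/j)^j\le(D^2/j)^j$. For $j\le6$ this is at most $D^{12}\le2^D$. For $j\ge7$ it equals $j^j(D/j)^{2j}\le j^je^{2(D-j)}\le(j+1)^D$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Large $x$]\label{lem:large}
Let $x\ge8d\ln(ed)$. There is a family $\mathcal G$, with all sizes in $[s,2s)$ for some integer $s$, whose blow-ups have UI dimension at most $d$, and for which $\Pr[Y\ge1]\ge\alpha\,(x/4000)^d$.
\end{lemma}
\begin{proof}
Let $r=\lfloor x/d\rfloor$. Take $d$ groups of $m$ disjoint sequences of atoms, with $m$ as in Lemma \ref{lem:choice}. Allow only the prefix lengths $r,\dots,2r-1$. This gives $(mr)^d$ sets with sizes in $[dr,2dr)$, and Lemma \ref{lem:choice} covers the blow-ups.

By the AM--GM inequality,
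\[
\rho=\sqrt{\Bigl(1-\frac{|g\setminus g'|}{|g|}\Bigr)\Bigl(1-\frac{|g'\setminus g|}{|g'|}\Bigr)}\le1-\frac{|g\sd g'|}{4dr}.
\]
So the right side of \eqref{eq:pair} is at most $\alpha e^{-|g\sd g'|/8}$. The sum of $e^{-|g\sd g'|/8}$ over $g'$ is a product over the groups. In each group, the sequence used by $g$ contributes at most $\sum_{l\in\mathbb Z}e^{-|l|/8}\le17$. Every other sequence contributes at most $re^{-r/4}$. Thus
\begin{equation}\label{eq:second}
\E Y^2\le\bigl(17+(m-1)re^{-r/4}\bigr)^d\,\E Y.
\end{equation}
So far we have used only $x\ge d$.

Now take $m=\max\{1,\lfloor(d-1)/50\rfloor\}$, so that $d/100\le m\le d$. Since $r\ge8\ln d$, we have $mre^{-r/4}\le re^{-r/8}\le3$. Also $r\ge x/(2d)$. Hence
\[
\Pr[Y\ge1]\ge\frac{(\E Y)^2}{\E Y^2}\ge\alpha\Bigl(\frac{mr}{20}\Bigr)^d\ge\alpha\Bigl(\frac x{4000}\Bigr)^d.\qedhere
\]
\end{proof}

For smaller $x$ we use a random code with two levels. The first level makes most pairs of sets disjoint. The second supplies many sets without creating many small traces.

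\begin{lemma}[Small $x$]\label{lem:small}
There are absolute constants $x_0\ge1$ and $c_0>0$ with the following property. If $x_0\le x\le8d\ln(ed)$, then there is a family $\mathcal G$ of sets of equal size, whose blow-ups have UI dimension at most $d$, and for which $\Pr[Y\ge1]\ge\frac14\min\{1,c_0^dx^{d-1/2}e^{-x}\}$.
\end{lemma}
\begin{proof}
By taking $x_0$ large we may assume that both $x$ and $d$ are large. Let
\[
\eta=10^{-4},\qquad k=\lceil2x\rceil\le3x,\qquad n=\bigl\lfloor\min\{e^{2x/3},(\eta x)^{(d-1)/2}\}\bigr\rfloor.
\]
Write $[k]=\{1,\dots,k\}$. The atoms are the triples in $[k]\times[k^2]\times[32]$. For $a,b\in[n]$, draw independent uniformly random functions $f_a:[k]\to[k^2]$ and $f_{ab}:[k]\to[32]$. Put
\[
g_{ab}=\{(i,f_a(i),f_{ab}(i)):i\in[k]\}.
\]

\emph{The dimension.} Fix any outcome of the functions, any blow-up, and any set $h'$. A trace of size $j\ge1$ is determined by the blocks that it meets, and there are at most $j$ of those. We count the traces of size $j$ in three cases:
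\begin{itemize}
\item If $j\ge\eta x$, there are at most $n^2\le j^{d-1}$.
\item If $j\le d^{0.9}$, there are at most $(32k^3)^j\le2^{d-1}$, as $d$ is large.
\item If $d^{0.9}<j<\eta x$, choose $a$, and then at most $\eta x$ of the $32k$ atoms that agree with $f_a$. The number of choices is at most
\[
n\,(96e/\eta)^{\eta x}\le x^{d/2}e^{x/80}\le d^{(0.6+o(1))d}\le d^{0.9(d-1)}\le j^{d-1}.
\]
\end{itemize}

\emph{The probability.} We compute the moments of $Y$ over both the functions and the Gaussian variables. The mean is $\mu=n^2\alpha$. Consider two sets with different indices, and let $J$ be their number of common atoms. Given the functions, the probability that both are counted in $Y$ is $\alpha^2$ if $J=0$. By \eqref{eq:pair}, it is always at most $\alpha e^{-x+2xJ/k}\le\alpha e^{J-x}$.
\begin{itemize}
\item If the first indices are equal, then $J\sim\Bin(k,1/32)$, so $\E e^J\le e^{3x/16}$. These pairs contribute at most $\mu ne^{-13x/16}\le\mu$ to $\E Y^2$.
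\item If the first indices differ, then $J\sim\Bin(k,1/(32k^2))$, so $\E[e^J;J\ge1]\le(1+e/(32k^2))^k-1\le1/k$. Each such pair contributes at most $\alpha^2+\alpha e^{-x}/k\le2\alpha^2$, as $x$ is large.
\end{itemize}
Adding the diagonal, $\E Y^2\le2\mu+2\mu^2$. Hence $\Pr[Y\ge1]\ge\frac14\min\{1,\mu\}$, and some fixed choice of the functions does at least as well. Finally,
\[
\mu\ge\tfrac14\alpha\min\{e^{4x/3},(\eta x)^{d-1}\}\ge\min\{1,c_0^dx^{d-1/2}e^{-x}\},
\]
because $x$ is large and $x\le2^d$.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. For all $d\ge1$, $x\ge1$ and $p\in(0,1)$, and all $t\ge t_0(d,x,p)$, there is a random-set $T$ in a finite population with $\uidim(T)\le d$, $t\le|T|<2t$, and
\[
\Pr[I(T)\ge x]\ge c\min\{1,\ c^dx^{d-1/2}e^{-x}\}.
\]
\end{theorem}
\begin{proof}
If $x<x_0$, let $\mathcal G$ consist of one set. Then $\Pr[Y\ge1]=\alpha$ is at least an absolute constant. Otherwise take $\mathcal G$ from Lemma \ref{lem:large} or Lemma \ref{lem:small}. In every case the sizes lie in $[s,2s)$ for some integer $s$.

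Let $H$ be the blow-up with blocks of size $\lceil t/s\rceil$. For large $t$, its sizes lie in $[t,2t)$. Let $T$ be a member of $H$ with the largest surprise. As $t\to\infty$, the vector of normalized differences $(|h^R|-p|h|)/\sqrt{p(1-p)|h|}$ converges in distribution to $(G_g)_{g\in\mathcal G}$. By the Taylor expansion of $\kl$ at $p$, $I(T)$ converges in distribution to $\max_gG_g^2/2$. So $\Pr[I(T)\ge x]\ge\frac12\Pr[Y\ge1]$ for all large $t$.
\end{proof}

\begin{corollary}\label{cor:lower}
There is an absolute constant $C$ such that, for all $d$ and $p$, all $\delta\in(0,c]$, and all sufficiently large $t$, some random-set with $\uidim(T)\le d$ and $t\le|T|<2t$ satisfies
\[
\Pr\bigl[I(T)\ge\xi_d(\ln\tfrac1\delta)-Cd\bigr]\ge\delta.
\]
\end{corollary}
\begin{proof}
Put $L=\ln(1/\delta)$, $A=L+d\ln(ed)$, $C_1=\ln(4/c^2)$ and $C=12(C_1+1)$. If $A<4(C_1+1)d$, then $\xi_d(L)\le Cd$ by \eqref{eq:xi}, and the claim is trivial. Otherwise $x=\xi_d(L)-C_1d$ satisfies $x\ge A/4\ge1$. Then $c^{d+1}x^{d-1/2}e^{-x}\ge c^{d+1}4^{-d}e^{C_1d}\delta\ge\delta$, and Theorem \ref{thm:lower} applies.
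\end{proof}

For example, for a fixed $\delta\le c$ and large $t$, the best possible bound on the surprise in the range $t\le|T|<2t$ is $d\ln d+d\ln\ln d+O(d)$ as $d\to\infty$.

\section{An integral test for random-sets}
We now consider all sizes at once, in an infinite population.

\begin{theorem}[Integral Test]\label{thm:test}
Let $p\in(0,1)$ and $d\ge1$. Let $\psi:\mathbb N\to[1,\infty)$ be nondecreasing, and consider the series
\[
\sum_{n\ge1}\frac{\psi(n)^{d-1/2}e^{-\psi(n)}}n.
\]
\begin{itemize}
\item If it converges, then for every $H$ with $\uidim(H)\le d$, almost surely only finitely many $h\in H$ have $I(h)\ge\psi(|h|)$.
\item If it diverges, let $H$ consist of the unions of finite prefixes of $d$ disjoint infinite sequences. Then $\uidim(H)\le d$, and almost surely infinitely many $h\in H$ have $I(h)\ge\psi(|h|)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $f(x)=x^{d-1/2}e^{-x}$. This function decreases for $x\ge d$. In this proof, $C$ denotes constants that depend only on $d$.

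\emph{Convergence.} In this case $\psi\to\infty$, and Cauchy condensation gives $\sum_kf(\psi(2^k))<\infty$. Apply Theorem \ref{thm:main} with $t=2^k$ and $x=\psi(2^k)$. The claim follows from the Borel--Cantelli lemma, since each range of sizes contains finitely many sets.

\emph{Divergence.} The bound on the dimension is Lemma \ref{lem:choice} with $m=1$. Put $x_k=1+\max\{d,\psi(4d\cdot16^k)\}$ and $u_k=\sqrt{2x_k}$. Then $\sum_kf(x_k)=\infty$. This is clear if $\psi$ is bounded, and follows by condensation otherwise. The indices with $x_k>k$ contribute a finite amount, so we discard them.

Let $r_k=\lfloor x_k/d\rfloor$ and $\ell_k=\lceil16^k/r_k\rceil$. Let $H_k$ consist of the members of $H$ whose $d$ prefix lengths all lie in $\{r_k\ell_k,(r_k+1)\ell_k,\dots,(2r_k-1)\ell_k\}$. These lengths are at least $16^k$, and the sizes in $H_k$ lie in $[d\cdot16^k,4d\cdot16^k)$.

Let $\sigma^2=p(1-p)$. By the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, the coloring can be coupled with independent standard Brownian motions $B_1,\dots,B_d$ so that, almost surely, the first $n$ subjects of sequence $i$ include $pn+\sigma B_i(n)+O(\ln n)$ reds. For a set $h$ with prefix lengths $n_1,\dots,n_d$, put $G_h=\sum_iB_i(n_i)/\sqrt{|h|}$.

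Let $Y_k$ count the sets $h\in H_k$ with $G_h>u_k$. Its mean is $\mu_k=r_k^d\tail(u_k)\ge f(x_k)/C$, so $\sum_k\mu_k=\infty$. By \eqref{eq:second} with $m=1$, $\E Y_k^2\le17^d\mu_k$.

Let $k<l$, $h\in H_k$ and $h'\in H_l$. Then $u_k\le u_l$, and the correlation of $G_h$ and $G_{h'}$ satisfies $0\le\rho\le\sqrt{|h|/|h'|}\le2^{k-l}\le\frac12$. Write $P=\Pr[G_h>u_k,\ G_{h'}>u_l]$.
\begin{itemize}
\item Suppose $2^{l-k}<x_l$. The variance of $G_h+G_{h'}$ is at most $3$, and $(u_k+u_l)^2/3\ge u_k^2+u_l^2/3$. So $P\le\tail(u_k)e^{-x_l/3}$, and
\[
\E Y_kY_l\le\mu_k\,x_l^de^{-x_l/3}\le C\mu_k/x_l\le C\mu_k2^{k-l}.
\]
\item Suppose $2^{l-k}\ge x_l$, so that $\rho x_l\le1$. The joint density at $(a,b)$ is at most $C\exp\bigl(-\frac{a^2+b^2}{2(1+\rho)}\bigr)$. Hence
\[
P\le C\,\tail\Bigl(\frac{u_k}{\sqrt{1+\rho}}\Bigr)\tail\Bigl(\frac{u_l}{\sqrt{1+\rho}}\Bigr)\le C\,\tail(u_k)\tail(u_l),
\]
and $\E Y_kY_l\le C\mu_k\mu_l$.
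\end{itemize}
So the partial sums $S_N=\sum_{k\le N}Y_k$ satisfy $\E S_N^2\le C\bigl(\E S_N+(\E S_N)^2\bigr)$, while $\E S_N\to\infty$. By the Paley--Zygmund inequality, infinitely many $Y_k$ are nonzero with positive probability.

If $h\in H_k$ and $G_h>u_k$, then $|h^R|/|h|\ge p+\sigma\bigl(u_k-O(k4^{-k})\bigr)/\sqrt{|h|}$. The function $\kl$ increases on $[p,1]$, and $\kl(p+s)=s^2/(2\sigma^2)+O(|s|^3)$. Since $u_k\le\sqrt{2k}$, we get $I(h)\ge x_k-o(1)\ge\psi(|h|)$ for large $k$.

Thus, with positive probability, infinitely many $H_k$ contain a set with $I(h)\ge\psi(|h|)$. View the coloring as an i.i.d.\ sequence whose $n$-th term lists the colors at position $n$ of the $d$ sequences. Our event is invariant under finite permutations of these terms, because all prefix lengths in $H_k$ tend to infinity. By the Hewitt--Savage law, its probability is $1$.
\end{proof}

\begin{example}
If $\psi(n)=\ln\ln n+\gamma\ln\ln\ln n$ for large $n$, the series converges exactly when $\gamma>d+\frac12$. By \eqref{eq:back}, in every family of finite UI dimension, the imbalance is almost surely at most
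\[
(1+o(1))\sqrt{2p(1-p)\,|h|\ln\ln|h|}\qquad\text{as }|h|\to\infty.
\]
This is the same leading term as for a single random walk. The dimension first appears in the coefficient of the triple logarithm.\qed
\end{example}

\section{Related Work in Learning Theory and Probability}\label{sec:related}

\subsection{Size-sensitive bounds}
The model, the UI dimension and the bound \eqref{eq:old} are due to Segal-Halevi and Hassidim \cite{SH}. For i.i.d.\ samples, Alexander \cite{Al} and Gin\'e and Koltchinskii \cite{GK} showed how a capacity condition removes logarithmic factors from size-sensitive VC bounds. Hanneke and Yang \cite{HY} related such conditions to the star number; see also Zhivotovskiy and Hanneke \cite{ZH}. A bounded UI dimension is a condition of this kind, since it allows at most $2^{d-1}$ singleton traces on any set. Recently, Kontorovich and Larsen \cite{KL} proved a logarithm-free bound in each dyadic risk band for homogeneous halfplanes, and showed that covering all bands costs an iterated logarithm.

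Bounds on the number of small traces also give packing bounds, by the shallow packing lemma of Dutta, Ezra and Ghosh \cite{DEG} and Mustafa \cite{Mu}. Combined with Dudley's chaining \cite{Du}, this approach gives an imbalance of order $\sqrt{t\,(d\ln(ed)+\ln(1/\delta))}$ for sets of size about $t$. Such a bound leaves a constant factor in the surprise undetermined. Corollaries \ref{cor:conf} and \ref{cor:lower} leave only an additive $O(d)$, and this precision is what the integral test requires.

\subsection{Sharp tails and integral tests}
The closest earlier result in form is Talagrand's inequality \cite{Ta}. For i.i.d.\ samples and classes of sets with covering numbers at most $(V/\epsilon)^v$, it bounds the tail of the largest deviation by $(K/M)(KM^2/v)^ve^{-2M^2}$. Here $M$ is the deviation in the count divided by the square root of the total sample size, and $K$ depends on $V$. Theorem \ref{thm:main} measures each set on its own scale, has the exact exponent for every $p$, and does not involve the size of the population.

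For $d=1$ the sets are nested, and the problem concerns a single random walk. Garivier \cite{Ga} proved the bound $2e\lceil x\ln n\rceil e^{-x}$ for the largest surprise up to size $n$. He reduced the factor $x$ to order $\sqrt x$ for log-concave rate functions. The case $d=1$ of Theorem \ref{thm:test} is the classical test of Kolmogorov, Erd\H os and Feller \cite{Er,Fe}. We know of no earlier sharp tail bound or integral test for general families of UI dimension $d\ge2$.

\subsection{Sources of the techniques}
The distribution in Lemma \ref{lem:cover} is a maximum-diversity distribution, and its optimality condition is known from the work of Leinster and Meckes \cite{LM}. Estimating a covering number from the traces on a random sample goes back to Dudley \cite{Du}. Keeping only the traces of typical size follows the proofs of the shallow packing lemma \cite{DEG,Mu}.

The sum in Lemma \ref{lem:sum} is Shtarkov's sum \cite{Sh}. Cesa-Bianchi and Lugosi \cite{CL} bounded such sums by chaining, and Mourtada \cite{Mo} characterized their logarithm up to constant factors in Gaussian models. Our proof is also a form of chaining. It bounds the sum by a geometric mean of soft covering numbers with total weight one, which avoids a constant-factor loss in the logarithm. The set $B$ in Lemma \ref{lem:disjoint} plays the role of the double sample of Vapnik and Chervonenkis \cite{VC}. The lower bounds use the standard second-moment method.

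\begin{thebibliography}{99}
\bibitem{Al} K.~S. Alexander. Rates of growth and sample moduli for weighted empirical processes indexed by sets. \emph{Probab. Theory Related Fields} 75, 1987.
\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. \emph{Machine Learning} 43, 2001.
\bibitem{Du} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 1978.
\bibitem{DEG} K. Dutta, E. Ezra and A. Ghosh. Two proofs for shallow packings. \emph{Discrete Comput. Geom.} 56, 2016.
\bibitem{Er} P. Erd\H os. On the law of the iterated logarithm. \emph{Ann. of Math.} 43, 1942.
\bibitem{Fe} W. Feller. The general form of the so-called law of the iterated logarithm. \emph{Trans. Amer. Math. Soc.} 54, 1943.
\bibitem{Ga} A. Garivier. Informational confidence bounds for self-normalized averages and applications. \emph{IEEE Information Theory Workshop}, 2013. arXiv:1309.3376.
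\bibitem{GK} E. Gin\'e and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.} 34, 2006.
\bibitem{HY} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem{KB} R. Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica} 34, 1980.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF, I and II. \emph{Z. Wahrsch. Verw. Gebiete} 32, 1975, and 34, 1976.
\bibitem{KL} A. Kontorovich and K.~G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.
\bibitem{LM} T. Leinster and M.~W. Meckes. Maximizing diversity in biology and beyond. \emph{Entropy} 18, 2016.
\bibitem{Mo} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
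\bibitem{Mu} N.~H. Mustafa. A simple proof of the shallow packing lemma. \emph{Discrete Comput. Geom.} 55, 2016.
\bibitem{SH} E. Segal-Halevi and A. Hassidim. Concentration inequalities for random sets. arXiv:1612.08580, 2016.
\bibitem{Sh} Yu.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems Inform. Transmission} 23, 1987.
\bibitem{Ta} M. Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.} 22, 1994.
\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem{ZH} N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. \emph{Theoret. Comput. Sci.} 742, 2018.
\end{thebibliography}

\end{document}
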